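# On the maximum entropy property of discrete-time simulation induced kernels: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulation induced kernel is the output covariance of a state-space model $(A,B,C,D)$ driven by amplitude modulated white Gaussian noise. Chen showed that in discrete time, if $D\neq0$ or $CB\neq0$, the initial state and the output of this model jointly maximize entropy under certain moment constraints. We give a proof of a few lines whose only inequality is $\log u\le u-1$. It needs no distinction of cases, applies to every model with nonzero transfer function, and shows that the maximizer is unique. The initial covariance may be singular, provided that entropy is taken on the subspace that carries the distribution.

## 1 Introduction

In kernel-based system identification, an unknown impulse response is modeled as a zero mean Gaussian process [1,2]. Its covariance function, the kernel, expresses what is known about the system before the data are seen. Chen [3] proposed to build kernels by feeding modulated white noise into a nominal state-space model, and called them simulation induced (SI) kernels. He showed that they include the stable spline kernel of [1] and the diagonal/correlated (DC) kernel of [2].

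One way to justify such a prior is to show that it has maximum entropy (MaxEnt) among all distributions consistent with the available knowledge [4]. For SI kernels this is done in [3, Proposition 4.4]. The paper [3] labels none of its results as the main theorem. We take this proposition to be that theorem because, of the three results singled out in its conclusion, it is the one that concerns a general class of kernels. None of the results of [3] is used in our proofs.

Two routes to MaxEnt properties of discrete-time kernels are relevant here. The first relies on the theory of band matrix completion, and has been applied to the DC kernel [5] and its second order generalization [6].

The second route transfers the problem from the output to the driving noise. The proof in [3] expands the entropy by the chain rule, translates and rescales each conditional entropy, and reassembles the terms. It then separates the variables by the independence bound and invokes the MaxEnt theorem for Gaussian distributions. The shortest related argument known to us is that of [7, Lemma 1] for the Wiener kernel, which is reused in [8]. It makes the transfer in one step with a triangular matrix, but still quotes a MaxEnt theorem for the noise.

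In this note we observe that the problem need not be transferred or separated. The constraints already fix the expectation of the log-density of the proposed solution, and optimality follows at once. This way of certifying a maximizer is the classical argument by Gibbs' inequality, see [9, Theorem 12.1.1], and the triangular change of variables appears in [7]. Our contribution is only to combine them for SI kernels, which gives a shorter, self-contained proof of a somewhat stronger statement.

Section 2 sets up the problem. Section 3 states the result and a consequence for the inverse of the kernel matrix. Section 4 treats the DC kernel, and Section 5 concludes. Complete proofs are in the Appendix.

## 2 SI Kernels and the MaxEnt Problem

### 2.1 Simulation Induced Kernel

For $t=0,1,\dots$, consider the single-input-single-output model

$$
\begin{aligned}
z(t+1)&=Az(t)+Bb(t)w(t),\qquad z(0)\sim\mathcal N(0,Q),\\
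g(t)&=Cz(t)+Db(t)w(t).
\end{aligned}\tag{1}
$$

Here $z(t)\in\mathbb R^n$, $Q$ is positive semidefinite, and $b(t)>0$ is deterministic. The $w(t)$ are standard Gaussian variables, independent of each other and of $z(0)$. The SI kernel is $k^{\rm SI}(t,s)=\operatorname{Cov}(g(t),g(s))$. No stability assumption is needed below.

Let $h_0=D$ and $h_j=CA^{j-1}B$ for $j\ge1$. We assume that the transfer function is nonzero, and let $d$ be the first index with $h_d\ne0$. Solving (1) gives

$$
g(t)=CA^tz(0)+\sum_{k=0}^{t-d}h_{t-k}\,b(k)\,w(k),\qquad t\ge d.\tag{2}
$$

Fix a horizon $s$ with $m=s-d+1\ge0$, and put

$$
x=(z(0),g(d),\dots,g(s))\in\mathbb R^{n+m}.
$$

If $m=0$, this means $x=z(0)$.

### 2.2 Problem Statement

For a point $\xi=(\zeta,\gamma(d),\dots,\gamma(s))\in\mathbb R^{n+m}$, define the *residuals* $f_0(\xi),\dots,f_{m-1}(\xi)$ by

$$
\gamma(t)=CA^t\zeta+\sum_{k=0}^{t-d}h_{t-k}\,b(k)\,f_k(\xi),\qquad t=d,\dots,s.\tag{3}
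$$

This system is triangular, with nonzero diagonal entries $h_db(t-d)$. The residuals are therefore uniquely determined and linear in $\xi$. They are the noise values that would produce the output $\gamma$ from the initial state $\zeta$.

The MaxEnt problem is posed over random vectors $\bar x=(\bar z(0),\bar g(d),\dots,\bar g(s))$, which need not be Gaussian:

$$
\begin{aligned}
\text{maximize}\quad&H(\bar x)\\
\text{subject to}\quad&\mathbb E\,\bar x=0,\qquad\operatorname{Cov}(\bar z(0))=Q,\\
&\operatorname{Var}(f_k(\bar x))=1,\qquad k=0,\dots,m-1.
\end{aligned}\tag{4}
$$

If $Qv=0$, the constraints force $v^T\bar z(0)=0$ almost surely. Hence every feasible vector takes its values in

$$
S=\operatorname{range}(Q)\times\mathbb R^m .
$$

If $\bar x$ has a density $\bar p$ with respect to Lebesgue measure on $S$, we set $H(\bar x)=-\mathbb E\log\bar p(\bar x)$. Otherwise we set $H(\bar x)=-\infty$.

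For positive definite $Q$, we have $S=\mathbb R^{n+m}$ and $H$ is the usual differential entropy. For singular $Q$, no feasible vector has a density on $\mathbb R^{n+m}$, so the restriction to $S$ is what gives the problem content.

## 3 A Density Perspective

### 3.1 Outline of the Argument

Let $Q^+$ be the pseudoinverse of $Q$, and define

$$
V(\xi)=\zeta^TQ^+\zeta+\sum_{k=0}^{m-1}f_k(\xi)^2 .\tag{5}
$$

The residuals of $x$ are the noise variables themselves, so the density of $x$ is proportional to $e^{-V/2}$. The constraints in (4) prescribe the expectation of each term of $V$. All feasible vectors thus have the same cross-entropy with respect to $x$, namely $H(x)$. Finally, entropy never exceeds cross-entropy.

### 3.2 Maximum Entropy Property

**Proposition 3.1.** *Consider the model (1) with $b(t)>0$, positive semidefinite $Q$ and nonzero transfer function. For every $s\ge d-1$, the vector $x$ solves the problem (4), with entropy taken on $S$. Every solution has the same distribution as $x$.*

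**Remark 3.1.** The two cases of [3, Proposition 4.4] are $d=0$, that is $D\ne0$, and $d=1$, that is $D=0$ and $CB\ne0$. Solving (3) for its last residual gives the recursions that define $f(k)=f_k(\bar x)$ there. For $d=1$, the recursion in [3] is to be read for $t=1,\dots,s$, so that it defines the variables $f(0),\dots,f(s-1)$ occurring in the constraints. Proposition 3.1 therefore contains that result in full.

**Remark 3.2.** The proof uses the constraints on a competitor $\bar x$ only through the scalar equation $\mathbb E\,V(\bar x)=\operatorname{rank}Q+m$. Thus $x$ is also optimal among all $S$-valued vectors that satisfy this one equation. Quadratic constraints of this kind are used to construct priors in, e.g., [10]. Moreover, (A.3) below shows that $H(x)-H(\bar x)$ is the Kullback–Leibler divergence of the law of $\bar x$ from that of $x$.

### 3.3 Banded Inverse of the Kernel Matrix

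The same density explains the band structure found in [3, Proposition 4.6], without an argument about conditional independence.

**Corollary 3.1.** *In (1), let $A$ have first row $(-a_1,\dots,-a_n)$, ones on its subdiagonal and zeros elsewhere. Let $B=e_1$, $C=\bar b\,e_1^T$ and $D=0$, where $e_1$ is the first unit vector and $\bar b\neq0$. Then for $s\ge1$ the matrix $K=[k^{\rm SI}(i,j)]_{i,j=1}^s$ is invertible, and $(K^{-1})_{ij}=0$ whenever $|i-j|>n$.*

## 4 A Case Study: The DC Kernel

The objective in (4) includes the initial state, which in general cannot be left out.

**Example 4.1.** Take $n=1$, $s=0$ and $C=D=Q=b(0)=1$. Then $g(0)=z(0)+w(0)$ has variance 2. Let $\bar z(0)$ and $\bar w$ be jointly Gaussian with zero means, unit variances and correlation $1/2$, and put $\bar g(0)=\bar z(0)+\bar w$. The pair $(\bar z(0),\bar g(0))$ is feasible. However, $\bar g(0)$ is Gaussian with variance 3, so it has more entropy than $g(0)$.

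For the DC kernel

$$
k^{\rm DC}(t,s)=c\,\lambda^{(t+s)/2}\rho^{|t-s|},
$$

one can use the output itself as the state, by means of the recursion in [3, Proposition 4.5]. The statement about the output alone, [3, Corollary 4.1], then becomes an instance of Proposition 3.1.

**Corollary 4.1.** *Let $c>0$, $0<\lambda<1$, $|\rho|<1$ and $s\ge0$. Among all zero mean vectors $(\bar g(0),\dots,\bar g(s))$ with*

$$
\operatorname{Var}(\bar g(0))=c,\qquad
\operatorname{Var}\big(\bar g(t)-\lambda^{1/2}\rho\,\bar g(t-1)\big)=c(1-\rho^2)\lambda^t,\quad t=1,\dots,s,\tag{6}
$$

*the Gaussian distribution with covariance $k^{\rm DC}$ is the unique maximizer of the differential entropy.*

**Remark 4.1.** For $s\ge1$, each of the boundary values $c=0$, $\lambda=0$ and $|\rho|=1$ makes some variance in (6) vanish. No feasible vector then has a density on $\mathbb R^{s+1}$.

## 5 Conclusion

For a discrete-time SI kernel with nonzero nominal transfer function, the MaxEnt property can be read from the joint density of the initial state and the output. The exponent of this density is built from the same quadratic quantities whose expectations are prescribed, so one application of $\log u\le u-1$ gives optimality and uniqueness. The proof requires no conditional entropy, chain rule, independence bound or earlier MaxEnt theorem, and it evaluates no determinant.

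## Appendix

### Proof of Proposition 3.1

The map $\xi\mapsto(\zeta,f_0(\xi),\dots,f_{m-1}(\xi))$ is a linear bijection of $S$, with inverse given by (3). By (2), it sends $x$ to $(z(0),w(0),\dots,w(m-1))$. Hence $x$ is feasible and, since a linear map has constant Jacobian, its density on $S$ is

$$
p=\kappa\,e^{-V/2}\tag{A.1}
$$

for some constant $\kappa>0$.

Let $\bar x$ be feasible. Its residuals have mean zero by linearity, so the constraints give $\mathbb E\,V(\bar x)=\operatorname{tr}(Q^+Q)+m$. The same holds for $x$. By (A.1),

$$
-\mathbb E\log p(\bar x)=-\mathbb E\log p(x)=H(x),\tag{A.2}
$$

and this number is finite.

If $\bar x$ has no density, then $H(\bar x)=-\infty<H(x)$. If it has density $\bar p$, then (A.2) and $\log u\le u-1$ give

$$
H(\bar x)-H(x)=\mathbb E\log\frac{p(\bar x)}{\bar p(\bar x)}
\le\mathbb E\,\frac{p(\bar x)}{\bar p(\bar x)}-1
=\int_{\{\bar p>0\}}p(\xi)\,d\xi-1\le0 .\tag{A.3}
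$$

The integrable upper bound used here also shows that $H(\bar x)$ is well defined in $[-\infty,\infty)$.

Since $\log u<u-1$ for $u\ne1$, equality in (A.3) forces $\bar p=p$ almost everywhere on $\{\bar p>0\}$. Both densities have total mass one, so they then agree almost everywhere on $S$. ∎

### Proof of Corollary 3.1

Here $h_1=\bar b$, so $d=1$. Extend $\gamma$ by setting $\gamma(1-i)=\bar b\,\zeta_i$ for $i=1,\dots,n$. When (1) is started at $\zeta$ and driven by the residuals, its state at time $t$ is $(\gamma(t),\dots,\gamma(t-n+1))^T/\bar b$. The first row of the state equation therefore reads

$$
\bar b\,b(t-1)f_{t-1}=\gamma(t)+\sum_{i=1}^na_i\gamma(t-i),\qquad t=1,\dots,s.
$$

For $t>n$, the residual $f_{t-1}$ depends only on $\gamma(t-n),\dots,\gamma(t)$, and not on $\zeta$. The remaining terms of $V$ depend only on $\zeta$ and $\gamma(1),\dots,\gamma(r)$, where $r=\min\{n,s\}$.

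Integrating (A.1) over $\zeta$ shows that $(g(1),\dots,g(s))$ has a density of the form

$$
\psi(\gamma(1),\dots,\gamma(r))\,\exp\Big(-\frac12\sum_{t=n+1}^sf_{t-1}^2\Big).
$$

This vector is Gaussian, so $K$ is invertible and $-K^{-1}$ is the Hessian of the log-density. No term of the log-density involves both $\gamma(i)$ and $\gamma(j)$ when $|i-j|>n$. The corresponding entries of $K^{-1}$ therefore vanish. ∎

### Proof of Corollary 4.1

In (1), take $n=1$ and

$$
A=\lambda^{1/2}\rho,\quad B=C=1,\quad D=0,\quad Q=c,\quad b(t)=\sqrt{c(1-\rho^2)\lambda^{t+1}} .
$$

Then $g=z$ and $d=1$. From $\operatorname{Var}(g(t+1))=\lambda\rho^2\operatorname{Var}(g(t))+b(t)^2$, induction gives $\operatorname{Var}(g(t))=c\lambda^t$. Hence, for $j\ge0$,

$$
\operatorname{Cov}(g(t+j),g(t))=A^jc\lambda^t=k^{\rm DC}(t+j,t).
$$

Writing $\bar g(0)$ for $\bar z(0)$, we have $f_{t-1}(\bar x)=(\bar g(t)-A\bar g(t-1))/b(t-1)$. The constraints of (4) are thus the zero mean condition together with (6), and Proposition 3.1 applies. ∎
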